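# THE CUBIC COST OF BLOCKING RANDOM MISINFORMATION IN UNDIRECTED MAJORITY NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study influence blocking under strict majority thresholds when each of the $n$ nodes of an undirected network starts the misinformation independently with a small probability $p$. We determine, up to powers of $\log(1/p)$, how many positive seeds are needed in the worst case to keep the misinformation from reaching most of the network. The answer is $p^3n$. For every $n$ of order at least $p^{-3}\log^4(1/p)$, we construct a connected network in which, with probability at least $1-p$, every choice of $o(p^3n/\log^4(1/p))$ positive seeds leaves almost all nodes negative. Conversely, in every undirected network, an expected $O(p^3n\log^5(1/p))$ positive seeds limit the expected negative spread to $O(pn\log^4(1/p))$. It follows that the smallest dissemination threshold of strict majority bootstrap percolation, over all undirected graphs with $n$ nodes, is $n^{-1/3+o(1)}$. The best earlier construction we know of disseminates at density $(\log n)^{-1/3+o(1)}$.

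Keywords: Influence Blocking Maximization. Misinformation. Majority Bootstrap Percolation.

## 1 INTRODUCTION

A false story that appears at a few scattered points of a social network may end up convincing nearly everyone. One defense is to give the correct information to selected users. Each such user has a cost, so it matters how many of them are needed.

Boneti (2024) studies this defense in the Simplified Competitive Linear Threshold (SCLT) model, where a node follows the strict majority of its in-neighbors. That work gives an integer linear program and tests it with random negative seeds and a positive budget equal to half their number. This protocol raises a question that does not depend on any solver. If the negative seeds are random with density $p$, how far below $pn$ can the budget go before even an optimal solution loses the network?

On arbitrary directed graphs, order $pn$ cannot be improved (Section 4). We show that the answer is very different when influence is mutual.

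### 1.1 CONTRIBUTIONS

Our results concern undirected graphs, strict majorities and independent negative seeds of small density $p$. The positive seeds are chosen after the negative ones are seen. Here $\tilde O$ hides powers of $\log(1/p)$.

- We construct connected networks in which, with high probability, $k$ positive seeds keep only $pn+k\cdot\tilde O(p^{-3})$ nodes from becoming negative (Theorem 2). This limits every algorithm and every formulation of the problem.
- We show that no undirected network is substantially worse. A randomized polynomial-time algorithm uses $\tilde O(p^3n)$ positive seeds and leaves $\tilde O(pn)$ negative nodes, both in expectation (Theorem 3).
- Taking the budget to be zero, we find the least seed density that can take over an undirected graph with $n$ nodes. It is $n^{-1/3}$, up to powers of $\log n$ (Corollary 4).

#### 1.1.1 Organization

Section 2 reviews earlier results, and Section 3 fixes the model. Section 4 defines the problem and states the theorems. Section 5 constructs the hard networks. Section 6 proves that their exponent is optimal, and Section 7 lists open questions.

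## 2 RELATED WORKS

Influence blocking was studied by Budak et al. (2011) and by He et al. (2012), who extended the linear threshold model of Kempe et al. (2003) to two cascades. The SCLT version is due to Boneti et al. (2023) and Boneti (2024). Hardness of approximation for related models appears in Tong et al. (2018) and Xie et al. (2023). These works ask how to find a good solution, whereas we ask when one exists.

Without positive seeds, the SCLT model is strict majority bootstrap percolation. Rapaport et al. (2011) asked whether some sequence of graphs is fully activated by random seeds of arbitrarily small density. They analyzed wheels, and Kiwi et al. (2014) analyzed generalized wheels, but the thresholds of these graphs are bounded away from zero.

The closest work to ours is Mitsche et al. (2017). They answered the question with regular graphs that are fully activated at density $O((\log\log n)^{2/3}/(\log n)^{1/3})$, even under stronger majority rules. Their result needs a number of nodes exponential in a power of $1/p$. Our graphs are not regular, and $\tilde O(p^{-3})$ nodes suffice. We know of no earlier construction of size polynomial in $1/p$.

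We borrow two ideas from these papers. From the wheels we take the use of an active hub to break ties along a path. From Mitsche et al. we take the fact that, at degree about $p^{-1}\log(1/p)$, random seeds can push a front forward and pay for additional edges. We also use two standard tools: counting the edges that leave the active set (see Peleg, 2002), and sprinkling extra random seeds.

## 3 DIFFUSION MODEL

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes, each edge being read as two opposite arcs. We write $d(v)$ for the degree of $v$ and $e(v,A)$ for its number of neighbors in $A$. For disjoint sets, $e(A,B)$ counts the edges between them. Let $\operatorname{vol}(A)=\sum_{v\in A}d(v)$. The *margin* of $v$ with respect to $A$ is

$$\mu(v,A)=2e(v,A)-d(v).$$

The SCLT process starts from disjoint sets $S^-$ and $S^+$ of negative and positive seeds. In each step, an inactive node $v$ takes a sign if more than $\lfloor d(v)/2\rfloor$ of its neighbors have that sign. Equivalently, its margin with respect to the nodes of that sign is at least $1$. Signs are permanent, and some nodes may stay inactive. Let $S^-_{\rm end}$ be the final negative set.

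**Lemma 1.**

*(a) If $S^-\subseteq D\subseteq V\setminus S^+$ and $\mu(v,D)\le 0$ for all $v\notin D\cup S^+$, then $S^-_{\rm end}\subseteq D$.*

*(b) If $v\notin S^+$ and $\mu(v,S^-_{\rm end})\ge1$, then $v\in S^-_{\rm end}$.*

*Proof.* In (a), the first node outside $D$ to become negative would have positive margin with respect to $D$. In (b), the node $v$ never has a positive majority, and it cannot be inactive when the process stops. □

## 4 PROBLEM DEFINITION

A set is *$p$-random* if it contains each node independently with probability $p$.

> **Problem** (Influence blocking in the SCLT model with random negative seeds).
> **Input:** an undirected graph $G$, a $p$-random set $S^-$, and an integer $k\ge0$.
> **Output:** a set $S^+\subseteq V\setminus S^-$ of at most $k$ nodes that minimizes $|S^-_{\rm end}|$.

We denote the minimum by $\mathrm{OPT}_k$.

For comparison, consider directed graphs. Choosing every non-seed with a majority of its in-neighbors in $S^-$ stops the cascade, and by Markov's inequality this costs at most $2pn$ in expectation. This order is necessary. In a union of disjoint directed cycles of length $\lceil K/p\rceil$, each cycle contains a negative seed with probability at least $1-e^{-K}$, and each positive seed affects only one cycle.

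From now on, $0<p\le p_0$ for a sufficiently small absolute constant $p_0$, and

$$\ell=\lceil\log_2(1/p)\rceil .$$

In particular $e^{-\ell}\le2^{-\ell}\le p$. The letter $C$ denotes a sufficiently large absolute constant.

**Theorem 2.** *For every $n\ge Cp^{-3}\ell^4$ there is a connected undirected graph with $n$ nodes in which, with probability at least $1-p$,*

$$\mathrm{OPT}_k\ge(1-p)n-Cp^{-3}\ell^4\,k\qquad\text{for all }k\ge0 .$$

**Theorem 3.** *There is a randomized polynomial-time algorithm that, given $p$, any undirected graph with $n$ nodes and a $p$-random set $S^-$, returns $S^+\subseteq V\setminus S^-$ with*

$$\mathbb E|S^+|\le Cp^3\ell^5n\qquad\text{and}\qquad\mathbb E|S^-_{\rm end}|\le Cp\ell^4n .$$

By Markov's inequality, Theorem 3 also applies to a fixed budget. For $0<\varepsilon<1/2$ and $k=\lfloor Cp^3\ell^5n/\varepsilon\rfloor$,

$$\Pr\left(\mathrm{OPT}_k\le Cp\ell^4n/\varepsilon\right)\ge1-2\varepsilon.\tag{4.1}$$

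The *dissemination threshold* $p_c(G)$ is the least density at which, with $S^+=\emptyset$, all nodes become negative with probability at least $1/2$.

**Corollary 4.** *There are constants $c_1,c_2>0$ such that, for all large $n$,*

$$\frac{c_1}{n^{1/3}(\log n)^{5/3}}\le\min_G p_c(G)\le\frac{c_2(\log n)^{4/3}}{n^{1/3}},$$

*where $G$ ranges over the undirected graphs with $n$ nodes.*

## 5 LOWER BOUND CONSTRUCTION

Fix an integer $m\ge2$. We arrange $m$ *modules* in a cycle, each made of a *hub*, a *fuse* and a *relay*. A negative hub starts a cascade in its fuse, where the degrees grow slowly from a constant to order $m$. At that degree the cascade no longer needs the hub, and the relays carry it to all other modules. The exponent $3$ comes from having about $1/p$ modules, with about $1/p$ layers each and about $1/p$ nodes per layer.

### 5.1 THE GRAPH

**Fuse.** The fuse has layers $F_1,\dots,F_t$, each an ordered list of $2m$ nodes. The *back* edges of a node in $F_j$ go to $F_{j-1}$, and its *forward* edges go to $F_{j+1}$. Let $b_j$ be the total number of back edges of $F_j$, with $b_1=0$. The construction keeps the numbers of back edges of any two nodes in a layer within one of each other.

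If $b_j\ge2m^2$, we stop and set $t=j$. Otherwise each node of $F_j$ has at most $m$ back edges, and we proceed as follows.

1. Split $F_j$ into *cells* of consecutive nodes. If $b_j<2m$, use a single cell. Otherwise scan the layer, close a cell as soon as it has at least $2m$ back edges, and append any leftover nodes to the last cell.
2. Join consecutive nodes of each cell, so that the cell is a path.
3. Give each node as many forward edges as it has back edges. Give the last node of each cell one more.
4. List the forward edges node by node, and attach them to the nodes of $F_{j+1}$ in cyclic order.

A node has at most $m+1\le2m$ forward edges, so no parallel edges arise. If $b_j\ge2m$, each cell has at least $2m$ consecutive forward edges, so **every node of $F_{j+1}$ has a neighbor in every cell of $F_j$**.

If $F_j$ has $c$ cells, then $b_{j+1}=b_j+c$. When $b_j\ge2m$, each cell has fewer than $3m$ back edges at the moment it is closed, and the leftover nodes have fewer than $2m$. Hence $b_j<5mc$, and $b_{j+1}\ge(1+\frac1{5m})b_j$. It follows that $t=O(m\log m)$.

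**Hub.** The hub is a single node, adjacent to all $2mt$ nodes of its fuse.

**Relay.** The relay has layers $U_0,\dots,U_{s+1}$ of $m$ nodes each, where $s=2m+2t+3$. Consecutive layers are completely joined, and $U_0$ is completely joined to $F_t$. Each node of the *interior* layers $U_1,\dots,U_s$ may have one further edge, its *output*.

- The $2m^2$ outputs of the first $2m$ interior layers go to the last relay layer of the next module, $2m$ to each node.
- The $(2t+1)m$ outputs of the next $2t+1$ layers go to the hub of the same module.
- The remaining interior nodes are *spare*.

The resulting graph is connected and has $N=O(m^3\log m)$ nodes. We can enlarge it to any greater number of nodes: insert spare interior layers into one relay, and attach fewer than $m$ leaves as outputs of distinct spare nodes. Finally, we designate two unused spare nodes as *ports*. We call such a graph a *block*.

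The *test sets* of a block are its fuse layers, its relay layers and the set of its $m$ hubs. They are disjoint, and each has at least $m$ nodes.

### 5.2 THE CASCADE

**Lemma 5.** *Let $H$ be a block in a graph $G$ whose only other edges meeting $H$ are at most one output at each port. If $S^-$ meets every test set of $H$ and $S^+$ contains no node of $H$, then all nodes of $H$ become negative.*

*Proof.* We repeatedly apply Lemma 1(b), and "negative" refers to the final state.

*A negative hub makes its fuse and $U_0$ negative.* Let $j<t$, and suppose that all earlier fuse layers are negative. A node of $F_j$ with $a$ back edges has at most $a+2$ path and forward edges together, so its degree is at most $2a+3$. The hub and the back edges give it $a+1$ negative neighbors. One more is therefore enough.

If $b_j<2m$, the only cell of $F_j$ contains a negative seed. Otherwise a negative seed of $F_{j+1}$ has a neighbor in each cell, and that neighbor is negative. In both cases the sign spreads along every cell, so $F_j$ is negative.

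Each node of $F_t$ has at least $m$ back edges, one hub edge and only $m$ other edges, so it is negative. Each node of $U_0$ then has $2m$ negative neighbors out of $3m$.

*If either end layer of a relay is negative, so is its interior.* We move away from that end. An interior node has degree at most $2m+1$. It has $m$ negative neighbors in the layer just passed, and it is adjacent to a negative seed in the layer ahead.

*A negative interior makes its own hub and the last relay layer of the next module negative.* The hub receives $(2t+1)m$ outputs and has $2mt$ other edges. Each node of that last layer receives $2m$ outputs and has $m$ other edges.

Some hub is a negative seed. Starting from its module, the three statements carry the sign around the cycle and then to all hubs, fuses and relay layers. The leaves follow their neighbors. □

*Proof of Theorem 2.* Take $m=\lceil6\ell/p\rceil$, so that $2N\le Cp^{-3}\ell^4$. Write $n$ as a sum of integers in $[N,2N)$, take blocks of these sizes, and connect them in a chain through their ports.

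The set $S^-$ misses a given test set with probability at most $(1-p)^m\le p^6$. Call a block *bad* if one of its test sets is missed. This has probability at most $2Np^6\le p^2$. By Markov's inequality, with probability at least $1-p$ the bad blocks contain at most $pn$ nodes.

Any $k$ positive seeds lie in blocks with at most $2Nk$ nodes in total. By Lemma 5, every block that is not bad and has no positive seed becomes entirely negative. □

## 6 OPTIMALITY OF THE EXPONENT

To prove Theorem 3, we let the misinformation spread under a more demanding rule. The rule is designed so that, where it stops, the true cascade is cheap to block. The main step is to show that it stops early in every graph.

### 6.1 A RESTRICTED CASCADE

Set $\delta=288p$. Given $S\subseteq A\subseteq V$, call a node $u\in A\setminus S$ *exposed* if it has more than $1/\delta+d(u)/8$ neighbors outside $A$. All other nodes of $A$, including those of $S$, are *sheltered*.

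A node $v\notin A$ is *eligible* if $d(v)\le p^{-2}$, $\mu(v,A)\ge1$, and at least one of the following holds:

- (i) $\mu(v,A)\ge\delta\,d(v)$;
- (ii) $v$ has at least $d(v)/4$ sheltered neighbors.

Start with $A=S$ and add eligible nodes one at a time until none remains. Call the result $Z(S)$.

When $S$ and $A$ grow, sheltered nodes stay sheltered, and eligible nodes stay eligible until they enter $A$. So if $S\subseteq S'$, every run from $S$ stays inside the final set of any run from $S'$. Thus $Z(S)$ is independent of the order of additions and is increasing in $S$. Define

$$Y(S)=Z(S)\setminus S,\qquad X(S)=e(S,Y(S)).$$

We omit the argument $S$ when it is clear.

**Lemma 6.** *For every $S$, we have $|Y|+e(Y,V\setminus Z)\le X$ and $\operatorname{vol}(Y)\le18X/\delta$.*

*Proof.* Let $\mu_v\ge1$ be the margin of $v\in Y$ when it is added. An edge inside $Y$ contributes $-1$ to the margin of its earlier end and $+1$ to that of its later end. Therefore

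$$\sum_{v\in Y}\mu_v=X-e(Y,V\setminus Z).\tag{6.1}$$

This proves the first claim. It also shows that the nodes added by (i) have volume at most $X/\delta$.

Now count the adjacent pairs $(u,v)$ such that $v\in Y$ and $u$ is sheltered when $v$ is added. At most $X$ of them have $u\in S$. A node $u\in Y$ is the first entry of at most $1/\delta+d(u)/8$ pairs, since this bounds its number of outside neighbors when it first becomes sheltered. Each $v$ added by (ii) is the second entry of at least $d(v)/4$ pairs. Hence

$$\operatorname{vol}(Y)\le\frac X\delta+4\left(X+\frac{|Y|}\delta+\frac{\operatorname{vol}(Y)}8\right)\le\frac{9X}\delta+\frac{\operatorname{vol}(Y)}2 .\qquad\square$$

### 6.2 THE RESTRICTED CASCADE IS SMALL

Set $L=(144\ell)^4$. For each node, list its neighbors in nonincreasing order of degree. The first $L$ are its *major* neighbors, and any others are its *minor* neighbors. This classification does not depend on the seeds. Major neighbors contribute at most $pLn$ to $\mathbb EX$. The next lemma controls the minor ones.

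**Lemma 7.** *Let $W\subseteq V$, $u\in V$ and $Q\subseteq V\setminus(W\cup\{u\})$. Suppose $Q$ is ordered so that each of its nodes has more than half of its neighbors in $W\cup\{u\}$ or earlier in $Q$. Put $q=|Q|+e(Q,W)$. Then at most $6q/\sqrt L$ nodes of $Q$ have $u$ as a minor neighbor.*

*Proof.* Let $W'=W\cup\{u\}$, so that $e(Q,W')\le q$. Summing margins as in (6.1) over a prefix $P$ of $Q$ gives

$$e\big(P,V\setminus(W'\cup P)\big)\le e(P,W')\le q.\tag{6.2}$$

The sum of $e(P,Q\setminus P)$ over all nonempty prefixes is thus at most $q^2$. In this sum, an edge between positions $i<j$ is counted $j-i$ times. If $x$ has $a_x$ earlier neighbors in $Q$, the edges to them contribute at least $1+\dots+a_x\ge a_x^2/2$. So $\sum_xa_x^2\le2q^2$.

We also have $\sum_xe(x,W')^2\le q^2$ and $d(x)\le2(a_x+e(x,W'))$. Therefore

$$\sum_{x\in Q}d(x)^2\le8(2q^2+q^2)=24q^2.\tag{6.3}$$

Suppose that $w\ge1$ nodes of $Q$ have $u$ as a minor neighbor. Each such node $x$ has $L$ major neighbors $z$, all with $d(z)\ge d(u)\ge w$. Consider these $wL$ pairs $(x,z)$.

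By (6.2) with $P=Q$, at most $2q$ edges leave $Q$, so at most $2q$ pairs have $z\notin Q$. By (6.3), the number of pairs with $z\in Q$ is at most

$$\sum_{z\in Q,\ d(z)\ge w}d(z)\le\frac{24q^2}w .$$

Since $w\le q$, we obtain $w^2L\le2qw+24q^2\le26q^2$. □

**Lemma 8.** *If $S$ is $p$-random, then $\mathbb EX(S)\le13pLn$.*

*Proof.* Keep the rule defining $Z$ fixed, and let $g(r)$ be the expectation of $X$ for an $r$-random set. Put

$$\rho=\frac p{6\ell},\qquad T=\frac{4\ell}\rho=\frac{24\ell^2}p .$$

Fix $r\in[p,2p]$. In this proof, let $S$ be $r$-random and let $R_1,R_2$ be $\rho$-random, all three independent. The sets $S_1=S\cup R_1$ and $S_2=S_1\cup R_2$ are random with densities $r_1,r_2\in[r,r+2\rho]$. Write $Z_i,Y_i,X_i$ for $Z(S_i),Y(S_i),X(S_i)$, and let $\gamma=\max\{g(r_1),g(r_2)\}$. We will prove that

$$g(r)\le6pLn+\gamma/2.\tag{6.4}$$

*Splitting the edges.* Let $\Pi$ be the set of ordered adjacent pairs $(u,v)$ with $v\in Z(S\cup\{u\})\setminus S$. Conditioned on $u\in S$, the set $S$ is distributed as $S\cup\{u\}$. Hence $g(r)=r\,\mathbb E|\Pi|$. Since $\Pi$ is independent of $R_1$,

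$$(1-\rho)g(r)=r\,\mathbb E\,\big|\{(u,v)\in\Pi:v\notin R_1\}\big|.$$

Each pair counted on the right belongs to at least one of three classes.

1. Pairs with $v\in Y_1$. By Lemma 6 there are at most $18X_1/\delta$.
2. Pairs in which $u$ is a major neighbor of $v$. There are at most $Ln$.
3. Pairs with $v\notin Z_1$ in which $u$ is a minor neighbor of $v$.

In the third class, $v$ lies in $Q_u=Z(S\cup\{u\})\setminus(Z_1\cup\{u\})$. Order $Q_u$ as in a run from $S\cup\{u\}$. Since $S\subseteq Z_1$, Lemma 7 applies with $W=Z_1$. Define

$$\tau_x=\big|\{u\ne x:x\in Z(S\cup\{u\})\}\big|,$$

which depends only on $S$. The third class has at most $6\Gamma/\sqrt L$ pairs, where

$$\Gamma=\sum_{u\in V}\big(|Q_u|+e(Q_u,Z_1)\big)=\sum_{x\notin Z_1}\tau_x\big(1+e(x,Z_1)\big).$$

*Terms with $\tau_x>T$.* Condition on $S$. Such a term can be present only if $x\notin S$, and then $d(x)\le p^{-2}$ because $x$ is added in some run. If $R_1$ contains one of the nodes counted by $\tau_x$, monotonicity gives $x\in Z_1$. So the term is present with probability at most $e^{-\rho\tau_x}$.

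The function $\tau e^{-\rho\tau}$ is decreasing for $\tau\ge T$. The expected contribution of $x$ is therefore at most

$$2p^{-2}Te^{-4\ell}\le48p\ell^2\le1 .$$

*Terms with $\tau_x\le T$.* Write $e(x,Z_1)=e(x,Y_1)+e(x,S_1)$. By Lemma 6, the parts $\tau_xe(x,Y_1)$ sum to at most $TX_1$.

For the remaining parts, condition on $S$ and $R_1$. A node $x\notin Z_1$ belongs to $Y_2$ whenever $R_2$ avoids $x$ and contains one of the nodes counted by $\tau_x$. By concavity, this has probability at least

$$(1-\rho)(1-e^{-\rho\tau_x})\ge(1-\rho)(1-e^{-\rho T})\frac{\tau_x}T\ge\frac{\tau_x}{4T}.$$

Consequently,

$$\mathbb E\sum_{x\notin Z_1,\ \tau_x\le T}\tau_x\big(1+e(x,S_1)\big)\le4T\,\mathbb E\big(|Y_2|+e(Y_2,S_2)\big)\le8T\,\mathbb EX_2 .$$

*Combining the bounds.* We have shown that $\mathbb E\Gamma\le n+9T\gamma$. Hence

$$(1-\rho)g(r)\le2p\left(\frac{18\gamma}\delta+Ln+\frac{6(n+9T\gamma)}{\sqrt L}\right)\le3pLn+\frac\gamma4,$$

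because $36p/\delta=108pT/\sqrt L=1/8$. As $\rho\le1/2$, this proves (6.4).

Apply (6.4) a total of $3\ell$ times, starting at $r=p$ and moving each time to a density that attains $\gamma$. The density never exceeds $p+6\ell\rho=2p$. We always have $X\le\operatorname{vol}(Y)\le p^{-2}n$, so

$$g(p)\le12pLn+2^{-3\ell}p^{-2}n\le13pLn.\qquad\square$$

### 6.3 CHOOSING THE POSITIVE SEEDS

*Proof of Theorem 3.* The algorithm computes $Z=Z(S^-)$. It puts each exposed node of $Z$ into a set $B$ independently with probability $96\delta\ell$, which is at most $1$ for small $p$. It returns

$$S^+=B\cup\{v\notin Z:\mu(v,Z\setminus B)\ge1\}.$$

This takes polynomial time. Negative seeds are never exposed, so $S^+\cap S^-=\emptyset$. Lemma 1(a), with $D=Z\setminus B$, gives $S^-_{\rm end}\subseteq Z$. By Lemmas 6 and 8,

$$\mathbb E|S^-_{\rm end}|\le pn+\mathbb EX=O(p\ell^4n).$$

It remains to bound $|S^+|$. Each exposed node has more than $1/\delta$ edges to $V\setminus Z$, so there are at most $\delta X$ exposed nodes. Thus $\mathbb E|B|\le96\delta^2\ell\,\mathbb EX$. Every other positive seed is a node $v\notin Z$ with $\mu(v,Z)\ge1$, and we distinguish two cases.

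Suppose first that $d(v)\le p^{-2}$. Since $v$ is not eligible, we have $1\le\mu(v,Z)<\delta d(v)$, and $v$ has more than $d(v)/4$ exposed neighbors. Given $S^-$, the variable $e(v,B)$ is binomial with mean

$$\lambda\ge24\ell\delta d(v)\ge24\ell .$$

By the Chernoff bound, $e(v,B)<\lambda/2$ has probability at most $e^{-\lambda/8}\le p^3$. Outside this event, $\mu(v,Z\setminus B)\le\mu(v,Z)-\lambda<0$. So this case contributes at most $p^3n$ positive seeds in expectation.

Suppose now that $d(v)>p^{-2}$. Then $v$ has more than $d(v)/4$ neighbors in $Y$, or more than $d(v)/4$ neighbors in $S^-$. By Lemma 6, at most $4p^2X$ nodes are of the first kind. A given node is of the second kind with probability at most $2^{d(v)}p^{d(v)/4}\le p^3$.

Adding the contributions and using Lemma 8,

$$\mathbb E|S^+|\le(96\delta^2\ell+4p^2)\,\mathbb EX+2p^3n=O(p^3\ell^5n).\qquad\square$$

*Proof of Corollary 4.* For both densities below, $p\le p_0$ and $\ell=O(\log n)$ when $n$ is large.

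Take $p=c_1n^{-1/3}(\log n)^{-5/3}$ and $\varepsilon=1/5$ in (4.1). If $c_1$ is small, then $k=0$. So in every graph, with probability at least $3/5$, the unopposed cascade reaches at most $5Cp\ell^4n<n$ nodes. The probability of full activation increases with the density, so $p_c(G)\ge p$.

Now take $p=c_2n^{-1/3}(\log n)^{4/3}$. If $c_2$ is large, then $n\ge Cp^{-3}\ell^4$, and the graph of Theorem 2 exists. It has at most $n$ test sets, so $S^-$ meets all of them with probability at least $1-np^6\to1$. By Lemma 5, all nodes then become negative. □

## 7 CONCLUSION

With independent negative seeds of small density $p$ and strict majority thresholds, the worst-case budget needed to prevent a takeover has order $pn$ in directed networks. In undirected networks it is $p^3n$, up to powers of $\log(1/p)$. The same exponent governs the smallest undirected network that such seeds can take over unopposed.

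Three questions remain open. The logarithmic factors in Theorems 2 and 3 do not match. Our constants are large, so the bounds say nothing useful at the density $p=0.1$ used in the experiments of Boneti (2024). Finally, those experiments orient each edge at random, and the identity (6.1) does not hold for oriented graphs. We do not know the exponent for random orientations of a worst-case graph.
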